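# Learning Gaussian Causal Models without Acyclicity

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many observational samples are needed to learn a linear Gaussian causal model with equal error variances when its graph may contain directed cycles. The graph has $n$ nodes, maximum degree $\Delta$ and no pair of opposite edges. Its weights are random, with magnitudes in $[b,2b]$. For acyclic graphs, $O(b^{-4}(\Delta\log n+\log(1/\delta)))$ samples are known to suffice for exact recovery with probability $1-\delta$. We show that with feedback, in the stable range $b\le 1/(200\Delta)$, the sample complexity is

$$b^{-4}\left(2^{(1+o(1))\Delta}+n/\delta\right),$$

up to factors polynomial in $\Delta$ and logarithmic in $n/\delta$. Feedback therefore makes the dependence on the degree, the dimension and the confidence exponentially worse, although every covariance matrix involved has condition number below $1.05$. If a fraction $\zeta$ of the parent sets may be wrong, $n/\delta$ is replaced by $1/\zeta$, but the exponential term remains. For random tournaments we prove an all-or-nothing transition. With $b^{-4}2^{\alpha\Delta}$ samples, every edge can be oriented if $\alpha>1$, and no estimator is asymptotically better than coin flipping if $\alpha<1$.

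## 1 Introduction and Background

Causal discovery asks which variables in a system act directly on which others. In a linear structural equation model with Gaussian noise, observational data do not determine the answer in general. They do when the error variances are equal and the graph is acyclic [PB14]. The statistical cost of that case is well understood. It is linear in the degree of the graph and logarithmic in the number of variables [GTA22, DKY25].

Acyclicity excludes feedback, which is common in gene regulation and in economic equilibria. Much less is known without it. Hütter and Rigollet [HR19] obtain estimation rates for cyclic equal-variance models from interventions. They show that observational data cannot identify a generic dense coefficient matrix, and they leave open what happens for sparse graphs. Drton, Hollering and Wu [DHW23] prove that several classes of cyclic graphs can be distinguished from the exact covariance matrix, for almost all weights. To our knowledge, the finite-sample question has remained open: *how many observational samples does it take to learn an equal-variance model with feedback?* In particular, it was not known whether the rates for acyclic graphs carry over.

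We answer this question for simple directed graphs, the class considered in [DHW23], with random weights in the stable range. The acyclic rates do not carry over. The factor $\Delta$ becomes $2^\Delta$, and $\log(n/\delta)$ becomes $n/\delta$. We prove that both costs are necessary, and we give an estimator whose sample size is essentially their sum.

The reason is visible in the precision matrix. Its large off-diagonal entries reveal which pairs are adjacent and how strong the edges are. Its $i$-th diagonal entry reveals the sum of the squared weights that leave node $i$. An acyclic graph has a sink, at which this sum is empty, and so it can be decoded one node at a time. A cyclic graph may offer no such starting point. The learner then faces a coupled system of subset-sum equations, whose solution becomes unique only at exponentially fine precision. Our main technical result is a small-ball estimate for this nonlinear system. It is accurate enough to identify the base of the exponential.

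Section 1.1 reviews earlier work and Section 1.2 defines the model. Section 2 states the results, and Section 3 outlines the arguments. Complete proofs are in Appendices A–C.

### 1.1 Prior work

For acyclic equal-variance models, identifiability is due to Peters and Bühlmann [PB14]. Finite-sample guarantees were developed in [GH18, CDW19, GTA22, SKLP26]. Daskalakis, Kandiros and Yao [DKY25] removed the dependence on the condition number. They also showed that orienting edges of weight $b$ requires $\Omega(b^{-4}\log n)$ samples, by a Kullback–Leibler computation for one reversed edge. The factor $b^{-4}$ in our bounds has the same origin.

For cyclic Gaussian models, most work concerns equivalence and asymptotic consistency. Distributional equivalence under unequal variances is studied in [GYKZ20], and score-based learning in [ADD+20, NGZ20, KNSK26]. The closest work to ours is [DHW23]. It shows that, under equal variances, two non-complete simple graphs are generically distinguishable if their out-degree sequences differ, or if neither contains a transitive triangle. These are statements about the population covariance. Finite-sample results for cyclic models have relied on interventions [HR19] or on non-Gaussian noise [MPM26, OHP26]. In particular, [OHP26] obtains a sample complexity logarithmic in the dimension, on a class with fixed separation margins.

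Uhler et al. [URBY13] showed that, in acyclic models, random weights are often close to a set on which faithfulness fails. Our lower bound in $n$ uses an effect of this kind. The count of solutions against precision is familiar from random number partitioning [KKLO86]. All-or-nothing transitions are known for sparse regression [RXZ19], and our proof of one uses a form of the planting argument of [ACO08]. We estimate the precision matrix by a variant of CLIME [CLL11].

### 1.2 Preliminaries and Problem Setting

A directed graph is **simple** if it has no loops and never contains both $i\to j$ and $j\to i$. Longer directed cycles are allowed. Its **skeleton** $S$ is the set of adjacent unordered pairs. For $2\le\Delta<n$, let $\mathcal G(n,\Delta)$ be the class of simple directed graphs on $[n]$ whose skeleton has maximum degree at most $\Delta$. We write $\mathrm{pa}_G(i)$ and $\mathrm{ch}_G(i)$ for the parents and children of $i$.

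Given $G$ and weights $w\in\mathbb R^S$, define $B=B(G,w)$ by $B_{ij}=w_{ij}$ if $i\to j$, and $B_{ij}=0$ otherwise. The observed vector solves

$$X=B^\top X+\xi,\qquad \xi\sim\mathcal N(0,I). \tag{1}$$

The common error variance is known and normalized to one. The precision matrix of $X$ is $\Theta=\Sigma^{-1}=(I-B)(I-B)^\top$.

For an orientation $H$ of $S$, an edge $ij\in S$ and a node $i$, put

$$q_H(w)_{ij}=\sum_{l\in \mathrm{ch}_H(i)\cap \mathrm{ch}_H(j)}w_{il}w_{jl},\qquad Y_H(w)=w-q_H(w),\qquad D_H(w)_i=\sum_{j\in \mathrm{ch}_H(i)}w_{ij}^2 .$$

Expanding $\Theta$ gives the standard identities

$$\Theta_{ij}=-Y_G(w)_{ij}\quad(ij\in S),\qquad \Theta_{ii}=1+D_G(w)_i. \tag{2}$$

For a non-adjacent pair, $\Theta_{ij}$ is the sum of $w_{il}w_{jl}$ over the common children $l$.

No guarantee can hold for all weights. By (2), a directed triangle with three equal weights has the same distribution as its reversal. We therefore keep the graph worst-case and draw the weights from the law commonly used in simulations.

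**Assumption 1.1.** The weights $w_e$, $e\in S$, are independent and uniform on $J=[-2b,-b]\cup[b,2b]$.

This assumption is in force throughout. The weights are drawn once and are hidden. The learner knows $\Delta$ and $b$, and receives $m$ independent samples from (1). Probabilities refer to both the weights and the samples. Some results also use the following condition.

**Assumption 1.2.** $b\le 1/(200\Delta)$.

Up to the constant, this is the range in which the feedback is stable for every graph in the class and all admissible weights. Indeed, a graph with all out-degrees $\lfloor\Delta/2\rfloor$ and positive weights has spectral radius at least $b\lfloor\Delta/2\rfloor$. Under Assumption 1.2 we have $\|B\|\le 1/100$, so the condition number of $\Sigma$ is below $1.05$.

We measure the error of an estimate by

$$\mathrm{err}(\hat G)=\#\{i:\ \mathrm{pa}_{\hat G}(i)\ne \mathrm{pa}_G(i)\}.$$

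The symbols $c,C$ denote positive absolute constants, and $\log$ is the natural logarithm. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{\max}$ is the largest absolute entry.

## 2 Results

Section 2.1 gives the estimator and its guarantee. Section 2.2 gives one lower bound for each term of that guarantee. Section 2.3 shows that the exponential term is a sharp threshold.

### 2.1 Information Theoretic Upper Bound

The estimator first finds the skeleton. For each orientation of the skeleton, it then fits weights to the off-diagonal entries in (2) and checks the fit against the diagonal.

> **Algorithm 1.** Input: samples $X^{(1)},\dots,X^{(m)}$.
>
> **Phase 1: Finding the skeleton.**
> 1. Let $\hat\Sigma=\frac1m\sum_j X^{(j)}X^{(j)\top}$.
> 2. Among symmetric matrices whose rows have $\ell_1$ norm at most $2$, let $\hat\Theta$ minimize $\|\hat\Theta\hat\Sigma-I\|_{\max}$.
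> 3. Let $\hat S=\{ij: i\ne j,\ |\hat\Theta_{ij}|\ge b/2\}$, and let $\hat y_{ij}=-\hat\Theta_{ij}$ for $ij\in\hat S$.
> 4. If $\hat S$ has a node of degree above $\Delta$, or if $\|\hat y\|_\infty>5b/2$, return the empty graph.
>
> **Phase 2: Finding the orientation.**
>
> 5. For each orientation $H$ of $\hat S$, let $x_H$ be the solution of $Y_H(x)=\hat y$ with $\|x\|_\infty\le3b$.
> 6. Return an $H$ that minimizes $\mathrm{score}(H)=\max_i|1+D_H(x_H)_i-\hat\Theta_{ii}|$.

The solution in step 5 exists and is unique by Lemma A.1.

**Theorem 2.1.** *Suppose Assumption 1.2 holds, and let $\zeta\in(0,1/2)$. If*

$$m\ \ge\ C\,\frac{\Delta^6}{b^4}\left(2^\Delta+\frac1\zeta\right)\log\frac n\zeta,$$

*then for every $G\in\mathcal G(n,\Delta)$ the output of Algorithm 1 satisfies $\mathbb E\,\mathrm{err}(\hat G)\le\zeta n$. In particular, taking $\zeta=\delta/n$ gives $\hat G=G$ with probability at least $1-\delta$.*

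The proof is in Appendix A.

### 2.2 Information Theoretic Lower Bounds

The first lower bound uses only graphs of degree two, and it holds for weights of any size.

**Theorem 2.2.** *Let $b>0$. Let $G$ consist of $\lfloor n/3\rfloor$ fixed disjoint triangles and at most two isolated nodes. Orient each triangle as a directed cycle, in an independent uniformly random direction. Put $\bar m=1+m\min(1,b^4)$. Every estimator satisfies*

$$\mathbb E\,\mathrm{err}(\hat G)\ge\frac{cn}{\bar m},\qquad \mathbb P(\hat G\ne G)\ge\min\left(\frac18,\frac{cn}{\bar m}\right).$$

The second uses a **tournament**, that is, an orientation of a complete graph. It also allows weights well beyond Assumption 1.2.

**Theorem 2.3.** *There are absolute constants $\Delta_0,\gamma_0>0$ with the following property. Let $\Delta\ge\Delta_0$ and $\gamma:=b\sqrt{\Delta\log\Delta}\le\gamma_0$. Let $G$ be a uniformly random tournament on $\Delta+1$ fixed nodes, with all other nodes isolated. If*

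$$m\ \le\ \frac{2^{(1-40\gamma)\Delta}}{10^4\,\Delta^3\,b^4},$$

*then every estimator satisfies $\mathbb P(\hat G\ne G)\ge1/2$.*

Let $m^*(\delta)$ be the least $m$ for which some estimator has $\mathbb P(\hat G\neq G)\le\delta$ for every $G\in\mathcal G(n,\Delta)$. The three theorems combine as follows.

**Corollary 2.4.** *Under Assumption 1.2, for all $\delta$ below an absolute constant,*

$$\frac{c}{b^4}\left(2^{\Delta-\sqrt{\Delta\log\Delta}}+\frac n\delta\right)\ \le\ m^*(\delta)\ \le\ \frac{C\Delta^6}{b^4}\left(2^\Delta+\frac n\delta\right)\log\frac n\delta .$$

These statements are proved in Appendix B.

### 2.3 A Sharp Threshold for Tournaments

Theorem 2.3 leaves open whether most edges could be oriented with far fewer samples. The next result rules this out.

**Theorem 2.5.** *Let $n=\Delta+1\to\infty$, and let $b=b(n)$ satisfy Assumption 1.2. Let $G$ be a uniformly random tournament. Fix $\alpha>0$ and take $m=\lceil b^{-4}2^{\alpha\Delta}\rceil$.*

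1. *If $\alpha>1$, Algorithm 1 returns $G$ with probability tending to one.*
2. *If $\alpha<1$, then for every estimator that outputs a tournament, the expected fraction of correctly oriented edges tends to $1/2$.*

The proof is in Appendix C. Part 2 also gives a lower bound for approximate recovery at every $n>\Delta$. Take $\lfloor n/(\Delta+1)\rfloor$ independent tournaments, which cover at least half of the nodes. An edge is correct whenever both endpoints have correct parent sets, and each node lies on at most $\Delta$ edges. Hence $\mathbb E\,\mathrm{err}(\hat G)\ge(1/8-o(1))n$ when $\alpha<1$ and $\Delta\to\infty$. Together with Theorem 2.2, this shows that both terms of Theorem 2.1 are needed for every small $\zeta$.

### 2.4 Discussion and Comparison

Under Assumption 1.2, the upper bound of [DKY25] for acyclic graphs reads $O(b^{-4}(\Delta\log n+\log(1/\delta)))$, and it holds for all weights in $J^S$. Corollary 2.4 concerns the same noise, weights and skeletons. The whole difference is due to dropping acyclicity. For example, an acyclic tournament can be learned from $b^{-4}\mathrm{poly}(n)$ samples, while a random tournament needs $b^{-4}2^{(1+o(1))n}$.

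For $n\ge4$, the graphs in Theorem 2.2 are non-complete and have no transitive triangles. They lie in a class that [DHW23] proves to be generically identifiable. Even there, exact recovery from $o(n)$ samples is impossible. This contrasts with the logarithmic rates of [OHP26]. In the other direction, Theorem 2.1 applies to all simple graphs, including transitive triangles and tournaments.

Exponential dependence on the degree also occurs for Ising models [SW12]. There the exponent is proportional to the total interaction strength at a node, so the effect disappears for weak interactions. Here the factor $2^\Delta$ persists as $b\to0$.

Our results have three limitations. Algorithm 1 searches over all orientations, so its guarantee is statistical only. The upper bound requires Assumption 1.2, a known error variance and a simple graph. Finally, the two sides of Corollary 2.4 differ by the lower-order factors displayed there.

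## 3 Proof Sketch

Suppose that $H$ is obtained from $G$ by reversing a set $F$ of edges. If the weights are left unchanged, the diagonal entry at a node $v$ changes by

$$\sum_{e\in F,\ e\ni v}\pm w_e^2 . \tag{3}$$

With $m$ samples we see the diagonal to accuracy about $m^{-1/2}$. Relative to the scale $b^2$ of the summands, this is $\eta\approx(mb^4)^{-1/2}$.

### 3.1 The upper bound

Each sum (3) is invisible with probability $O(\eta)$. Each node contributes at most $\Delta/2$ bits to the choice of $F$. This suggests that large sets $F$ are excluded once $\eta\ll2^{-\Delta/2}$. Reversing a triangle imposes only two independent constraints, which accounts for about $n\eta^2$ errors.

The obstacle is that $H$ may refit all of its weights. This adds to (3) a nonlinear term that depends on the whole graph. The term can overwhelm the constraints along a deep spanning tree of $F$. We therefore use a spanning forest of depth two, on which (3) expands $\ell_1$ distances by more than the refitting can undo. This gives up one constraint at each root. We place the roots at pairwise distance at least three, so that the edges at the roots cost only $\log(\Delta+1)$ to describe per remaining constraint. The lost constraints then affect only a polynomial factor in $\Delta$.

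### 3.2 The lower bounds

A tournament has no non-adjacent pairs. Its off-diagonal entries are small perturbations of the random weights, and they carry little information about directions. The $\Delta(\Delta+1)/2$ bits of the orientation must be read from $\Delta+1$ diagonal entries. This takes $\Delta/2$ bits of precision per entry, and hence about $2^\Delta/b^4$ samples.

For Theorem 2.5, the same count shows that the posterior is spread over exponentially many tournaments. The small-ball estimate from the upper bound shows that too few of them are correlated with $G$ to carry appreciable posterior mass.

## A Proof of Theorem 2.1

Fix $G\in\mathcal G(n,\Delta)$ with skeleton $S$. Put $\lambda=\Delta b\le1/200$ and $Q=[-3b,3b]^S$.

### A.1 Refitting the weights

**Lemma A.1.** *Let $H$ be an orientation of $S$.*

1. *On $Q$ we have $\|q_H\|_\infty\le9\lambda b$. On $Q$, the map $q_H$ is $6\lambda$-Lipschitz in both $\ell_1$ and $\ell_\infty$, and $D_H$ is $6\lambda$-Lipschitz in $\ell_\infty$.*
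2. *If $\|y\|_\infty\le5b/2$, then $Y_H(x)=y$ has exactly one solution in $Q$. The solutions for two such vectors $y,y'$ are within $\|y-y'\|_\infty/(1-6\lambda)$ in $\ell_\infty$.*
3. *For $w\in J^S$, let $\Psi_H(w)$ be the solution for $y=Y_G(w)$, and let $r(w)=\Psi_H(w)-w$. Then for all $w,\tilde w\in J^S$,*
$$\|r(w)\|_\infty\le13\lambda b,\qquad \|r(w)-r(\tilde w)\|_1\le13\lambda\|w-\tilde w\|_1 .$$

*Proof.* Each coordinate of $q_H$ is a sum of at most $\Delta$ products of two weights. This gives the bound $9\lambda b$. It also shows that each row of the Jacobian has at most $2\Delta$ nonzero entries, each of size at most $3b$. The weight of an edge $i\to l$ appears only in coordinates $ij$ with $j\to l$, so each column has at most $\Delta$ nonzero entries. All absolute row and column sums are therefore at most $6\lambda$. Each row of the Jacobian of $D_H$ has at most $\Delta$ nonzero entries, each of size at most $6b$. Since $Q$ is convex, part 1 follows.

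The map $x\mapsto y+q_H(x)$ sends $Q$ into itself and contracts $\ell_\infty$ distances by a factor $6\lambda$. This gives part 2.

For part 3, note that $\|q_G(w)\|_\infty\le4\lambda b$, so part 2 applies to $Y_G(w)$. The defining equation is

$$r(w)=q_H(w+r(w))-q_G(w). \tag{4}$$

This gives the first bound. Subtracting (4) at $w$ and at $\tilde w$ gives

$$\|r(w)-r(\tilde w)\|_1\le12\lambda\|w-\tilde w\|_1+6\lambda\|r(w)-r(\tilde w)\|_1 .$$

The second bound follows because $12/(1-6\lambda)\le13$. ∎

The discrepancy left on the diagonal after refitting is

$$g_H(w)=D_G(w)-D_H(\Psi_H(w)).$$

We call $H$ **$\varepsilon$-confusable** if $\|g_H(w)\|_\infty\le\varepsilon$. Note that $g_G=0$.

Let $F\subseteq S$ be the set of edges on which $H$ and $G$ differ. Split $g_H=\ell-\rho$, where

$$\ell(w)_v=D_G(w)_v-D_H(w)_v=\sum_{e\in F,\ e\ni v}\pm w_e^2,\qquad \rho(w)_v=\sum_{e\text{ leaves }v\text{ in }H}r_e(2w_e+r_e). \tag{5}$$

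Here $r=r(w)$, and the signs depend only on $G$.

### A.2 The probability that one orientation is confusable

Regard $F$ as an undirected graph on the set $V(F)$ of its endpoints. Scan $V(F)$ in increasing order of labels. Call a node a **root** if its distance in $F$ from every earlier root is at least three. Let $W(F)$ be the set of non-roots, and put $\tau(F)=|W(F)|$.

**Lemma A.2.**

1. *The quantity $\tau$ is additive over the components of $F$, and $|V(F)|\le2\tau(F)$. A component has $\tau=1$ if it is a single edge, and $\tau\ge2$ otherwise.*
2. *For every set $W$ of $t$ nodes and every $s\in(0,1]$,*
$$\sum_{F\subseteq S:\ W(F)=W}s^{|F|}\le(\Delta+1)^t(1+s)^{t\min(\Delta,t)/2}.$$

*Proof.* The scan acts on each component separately. Roots are non-adjacent and have nonempty, pairwise disjoint neighborhoods in $F$. So there are at least as many non-roots as roots, and part 1 follows.

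Every edge of $F$ has an endpoint in $W(F)$, and every node of $W(F)$ is adjacent in $F$ to at most one root. Given $W(F)=W$, the set $F$ is therefore determined by its edges inside $W$ and by at most one further edge at each node of $W$. There are at most $(\Delta+1)^t$ choices for the further edges. The skeleton has at most $t\min(\Delta,t)/2$ edges inside $W$. This gives part 2. ∎

**Lemma A.3 (small-ball estimate).** *Let $\varepsilon>0$ and $\eta=22\varepsilon/b^2$. If $H$ differs from $G$ exactly on $F$, then*

$$\mathbb P(H\text{ is }\varepsilon\text{-confusable})\le\eta^{\tau(F)}.$$

*Proof.* Write $W=W(F)$ and $t=\tau(F)$. We may assume $t\ge1$.

Every node of $W$ is within distance two of a root in $F$. If it is adjacent to a root, link it to that root. Otherwise link it to an $F$-neighbor that is adjacent to a root. The links form a forest $T\subseteq F$ of depth at most two. It has $t$ edges, one edge $e(v)$ for each $v\in W$.

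Condition on the signs of all weights and on the weights outside $T$. The remaining magnitudes are uniform on $[b,2b]^T$. Suppose that $w$ and $\tilde w$ are two points of this slice at which $H$ is $\varepsilon$-confusable. Put $u=w-\tilde w$, which is supported on $T$.

*The main term.* Let $z_e=w_e^2-\tilde w_e^2$. The signs of $w_e$ and $\tilde w_e$ agree, so $|z_e|\ge2b|u_e|$. Let $a=\ell(w)-\ell(\tilde w)$, so that $a_v=\sum_{e\in T,\,e\ni v}\pm z_e$.

If $v$ has depth two, then $|z_{e(v)}|=|a_v|$. If $v$ has depth one, then $|z_{e(v)}|\le|a_v|+\sum_{v'}|a_{v'}|$, where $v'$ ranges over the nodes of depth two linked to $v$. Summing gives $\|z\|_1\le2\sum_{v\in W}|a_v|$, and hence

$$\sum_{v\in W}|a_v|\ge b\|u\|_1. \tag{6}$$

*The refitting term.* Write $r=r(w)$ and $\tilde r=r(\tilde w)$. For each edge $e\in S$,

$$r_e(2w_e+r_e)-\tilde r_e(2\tilde w_e+\tilde r_e)=(r_e-\tilde r_e)(2w_e+r_e+\tilde r_e)+2\tilde r_eu_e .$$

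Each edge contributes to exactly one coordinate of $\rho$. By Lemma A.1(3),

$$\|\rho(w)-\rho(\tilde w)\|_1\le5b\|r-\tilde r\|_1+26\lambda b\|u\|_1\le91\lambda b\|u\|_1\le\tfrac b2\|u\|_1. \tag{7}$$

*The volume bound.* From (6) and (7),

$$2\varepsilon t\ \ge\ \sum_{v\in W}|g_H(w)_v-g_H(\tilde w)_v|\ \ge\ \tfrac b2\|u\|_1 .$$

The confusable points of the slice therefore lie in a $t$-dimensional $\ell_1$ ball of radius $4\varepsilon t/b$. Its volume is $(8\varepsilon t/b)^t/t!\le(22\varepsilon/b)^t$. The slice has volume $b^t$, which proves the claim. ∎

### A.3 Isolated reversals

For a single reversed edge, Lemma A.3 gives only the bound $\eta$. This is too weak for our purpose, and we supplement it with a deterministic statement. Put $R=\lceil\log_2\Delta\rceil$.

**Lemma A.4.** *Let $\varepsilon\le b^2/2$, and suppose $H$ is $\varepsilon$-confusable. Then every $v\in V(F)$ is within distance $R$ in $S$ of a node that lies on at least two edges of $F$.*

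*Proof.* Suppose instead that every node within distance $R$ of $v$ lies on at most one edge of $F$. Let $M_h$ be the largest value of $|r_e|$ over the edges $e\in S$ that have an endpoint within distance $h$ of $v$.

Let $e=ij$ be such an edge, with $h\le R-1$. By (4),

$$r_e=\big(q_H(w+r)-q_H(w)\big)_e+\big(q_H(w)-q_G(w)\big)_e .$$

Both $i$ and $j$ are within distance $h+1$ of $v$. The first term involves only edges at $i$ or $j$, so its size is at most $6\lambda M_{h+1}$. In the second term, a node $l$ contributes only if $il\in F$ or $jl\in F$. There are at most two such nodes, so its size is at most $8b^2$. Thus $M_h\le8b^2+6\lambda M_{h+1}$.

We also have $M_R\le13\lambda b=13\Delta b^2$ and $(6\lambda)^R\le32^{-R}\le\Delta^{-5}$. Since $\Delta\ge 2$,

$$M_0\le\frac{8b^2}{1-6\lambda}+13\Delta^{-4}b^2\le10b^2 .$$

By (5), $|\rho(w)_v|\le\Delta\cdot10b^2\cdot5b\le b^2/4$. The node $v$ lies on exactly one edge of $F$, so $|\ell(w)_v|\ge b^2$. Hence $|g_H(w)_v|\ge3b^2/4>\varepsilon$, a contradiction. ∎

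### A.4 Summing over orientations

For a small absolute constant $c_1\in(0,1)$, set

$$\eta=c_1\Delta^{-3}\left(2^\Delta+1/\zeta\right)^{-1/2},\qquad\varepsilon=\eta b^2/22. \tag{8}$$

**Proposition A.5.** *Let $\tau^*$ be the largest value of $\tau(F)$ over all $\varepsilon$-confusable orientations. If $c_1$ is small enough, then $\mathbb E\,\tau^*\le\zeta n/4$.*

*Proof.* Call a connected subset of $S$ **large** if it has at least two edges. Call $F$ **admissible** if each of its single-edge components has an endpoint within distance $R$, in $S$, of a large component of $F$. The empty set is admissible. By Lemma A.4, only admissible sets give confusable orientations. Lemma A.3 then yields

$$\mathbb E\,\mathrm e^{\tau^*}\le\sum_{F\text{ admissible}}(\mathrm e\eta)^{\tau(F)}. \tag{9}$$

At most $\Lambda=\Delta^{R+2}$ edges have an endpoint within distance $R$ of a given node. The quantity $\Lambda2^{-\Delta/2}$ is bounded by an absolute constant. So $2\mathrm e\Lambda\eta\le1$ if $c_1$ is small enough.

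Fix the large components of $F$, and let $t$ be the sum of their values of $\tau$. They contain at most $2t$ nodes. Summing over the possible single-edge components contributes a factor of at most $(1+\mathrm e\eta)^{2t\Lambda}\le \mathrm e^t$. The right side of (9) is therefore at most

$$\prod_{F\text{ large}}\left(1+(\mathrm e^2\eta)^{\tau(F)}\right)\le \mathrm e^{\Gamma},\qquad\Gamma:=\sum_{F\text{ large}}(\mathrm e^2\eta)^{\tau(F)} .$$

By Jensen's inequality, $\mathbb E\,\tau^*\le\Gamma$.

It remains to bound $\Gamma$. Let $S^2$ be the graph that joins nodes at distance one or two in $S$. Its maximum degree is at most $\Delta^2$. If $F$ is connected, then $W(F)$ is connected in $S^2$, because a path in $F$ has no two consecutive roots.

In a graph of maximum degree $d$, at most $(\mathrm ed)^t$ connected sets of $t$ nodes contain a given node [BCKL13]. So there are at most $n(\mathrm e\Delta^2)^t$ possible sets $W(F)$ of size $t$. For $t\ge2$ we have

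$$t\min(\Delta,t)/2\le(t-2)\Delta/2+t .$$

Put $K=61\Delta^3$, so that $K\ge2\mathrm e^3\Delta^2(\Delta+1)$. Lemma A.2 with $s=1$ gives

$$\Gamma\le\sum_{t\ge2}n(\mathrm e\Delta^2)^t(\Delta+1)^t\,2^{(t-2)\Delta/2+t}(\mathrm e^2\eta)^t\le nK^2\eta^2\sum_{t\ge2}\left(K2^{\Delta/2}\eta\right)^{t-2}.$$

By (8), $K2^{\Delta/2}\eta\le61c_1$ and $K^2\eta^2\le(61c_1)^2\zeta$. For $c_1\le1/200$ this gives $\Gamma\le\zeta n/4$. ∎

### A.5 Analysis of the algorithm

Let $\varepsilon$ be as in (8). For all $w\in J^S$, the absolute row and column sums of $B$ are at most $2\lambda$. Hence the rows of $\Theta$ have $\ell_1$ norm at most $(1+2\lambda)^2\le2$. Also $\Sigma_{ii}\le(1-2\lambda)^{-2}\le2$.

The products $X_iX_j$ thus have bounded sub-exponential norms. By Bernstein's inequality [Ver18, Theorem 2.8.1], conditionally on $w$, the event

$$\|\hat\Sigma-\Sigma\|_{\max}\le\varepsilon/32 \tag{10}$$

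fails with probability at most $2n^2\exp(-cm\varepsilon^2)$. For the sample size in Theorem 2.1, this is at most $\zeta/2$. Assume from now on that (10) holds.

**Phase 1.** The matrix $\Theta$ is feasible in step 2, and $\|\Theta\hat\Sigma-I\|_{\max}\le\varepsilon/16$. Therefore

$$\|\hat\Theta\Sigma-I\|_{\max}\le\|\hat\Theta\hat\Sigma-I\|_{\max}+\|\hat\Theta(\Sigma-\hat\Sigma)\|_{\max}\le\varepsilon/8 .$$

Since $\hat\Theta-\Theta=(\hat\Theta\Sigma-I)\Theta$, we get $\|\hat\Theta-\Theta\|_{\max}\le\varepsilon/4\le b/4$.

For adjacent pairs, $b-4\lambda b\le|\Theta_{ij}|\le2b+4\lambda b$. For non-adjacent pairs, $|\Theta_{ij}|\le4\lambda b$. So $\hat S=S$, and the algorithm does not stop at step 4.

**Phase 2.** By Lemma A.1(2), every orientation $H$ satisfies $\|x_H-\Psi_H(w)\|_\infty\le\varepsilon/(4(1-6\lambda))$. By (2) and Lemma A.1(1),

$$\big|\mathrm{score}(H)-\|g_H(w)\|_\infty\big|\le\frac\varepsilon4+\frac{6\lambda\varepsilon}{4(1-6\lambda)}\le\frac\varepsilon2 .$$

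In particular, $\mathrm{score}(G)\le\varepsilon/2$. The output has score no larger than this, so it is $\varepsilon$-confusable. Its wrong parent sets are those of the endpoints of the reversed edges. By Lemma A.2(1), $\mathrm{err}(\hat G)\le2\tau^*$.

When (10) fails we use $\mathrm{err}(\hat G)\le n$. Altogether,

$$\mathbb E\,\mathrm{err}(\hat G)\le2\,\mathbb E\,\tau^*+\zeta n/2\le\zeta n .$$

The statement about exact recovery follows from Markov's inequality. ∎

## B Proof of the Lower Bounds

Let $P_\Theta^m$ denote the law of $m$ independent samples from $\mathcal N(0,\Theta^{-1})$.

**Lemma B.1.** *If $\Theta,\Theta'\succeq\mu I$ with $\mu>0$, then $\mathrm{TV}(P^m_\Theta,P^m_{\Theta'})\le\sqrt m\,\|\Theta-\Theta'\|_F/(2\mu)$.*

*Proof.* Put $E=\Theta-\Theta'$. For one sample, the sum of the two Kullback–Leibler divergences equals $\frac12\mathrm{tr}(E\Theta'^{-1}E\Theta^{-1})$. This is at most $\|E\|_F^2/(2\mu^2)$. Tensorize and apply Pinsker's inequality. ∎

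### B.1 The triangle ensemble (Theorem 2.2)

Divide $[b,2b]$ into $L=\lceil1800\sqrt{\bar m}\rceil$ equal intervals. Call a triangle **flat** if its three weights are negative and their magnitudes lie in the same interval. Each triangle is flat with probability $1/(8L^2)$, independently of the other triangles and of the orientations.

Consider the $3\times3$ block of a flat triangle, with weights $w_1,w_2,w_3$. In either cyclic orientation,

$$\det(I-B)=1-w_1w_2w_3\ge1+b^3\ge(1+b)^3/4,\qquad\|I-B\|\le2(1+b).$$

The smallest singular value of $I-B$ is therefore at least $(1+b)/16$.

No two nodes of a directed triangle have a common child. By (2), the two orientations give the same off-diagonal entries. Their diagonal entries differ by at most $4b^2/L$. Lemma B.1 with $\mu=(1+b)^2/256$ bounds the total variation distance between the two sample laws by

$$\frac{512\sqrt3\,\sqrt m\,b^2}{L(1+b)^2}\le\frac{900\sqrt{m\min(1,b^4)}}{L}\le\frac12 .$$

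Reveal to the estimator all the weights and the orientations of all other triangles. It still gets this flat triangle wrong with conditional probability at least $1/4$.

Let $t=\lfloor n/3\rfloor$. Summing over the triangles gives $\mathbb E\,\mathrm{err}(\hat G)\ge t/(32L^2)$. Considering the first flat triangle, when one exists, gives

$$\mathbb P(\hat G\ne G)\ge\frac14\left(1-\mathrm e^{-t/(8L^2)}\right)\ge\frac18\min\left(1,\frac t{8L^2}\right).$$

Since $t\ge n/5$ and $L^2\le C\bar m$, the theorem follows. ∎

### B.2 The tournament ensemble (Theorem 2.3)

The isolated nodes carry no information, so we discard them. Put $k=\Delta+1$ and $N=k\Delta/2$. For $\varepsilon>0$, define the summary

$$Z=\big(Y_G(w),\ \lceil D_G(w)/\varepsilon\rceil\big)\in\mathbb R^N\times\mathbb Z^k .$$

Volumes and densities on this space refer to Lebesgue measure times counting measure.

Let $\tilde\Theta$ be the matrix with the off-diagonal entries of $\Theta$ and with diagonal $1+\varepsilon\lceil D_G(w)/\varepsilon\rceil$. It is a function of $Z$. We call samples from $P^m_{\tilde\Theta}$ **surrogate samples**. Define the events

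$$\mathcal E_0=\{\|B\|\le1/4\},\qquad\mathcal E=\mathcal E_0\cap\{\|q_G(w)\|_\infty\le12\gamma b\}.$$

**Lemma B.2.** *Let $\Delta\ge3$ and $\gamma\le\gamma_0$, where $\gamma_0\le1/80$ is a small enough absolute constant.*

1. *$\mathbb P(\mathcal E^c)\le2\mathrm e^{-k}+2\Delta^{-5/2}$.*
2. *On $\mathcal E$, the summary $Z$ lies in a fixed set $\mathcal Z$ of volume $|\mathcal Z|\le(2b)^N\mathrm e^{24\gamma N}(2+4\Delta b^2/\varepsilon)^k$.*
3. *The law of $(G,Z)$, restricted to $\mathcal E_0$, has density at most $\bar p=2^{-N}(2b)^{-N}\mathrm e^{\gamma N}$.*
4. *On $\mathcal E_0$ we have $\mathrm{TV}(P^m_\Theta,P^m_{\tilde\Theta})\le\varepsilon\sqrt{mk}$.*

*Proof.* (1) Given $G$, the entries of $B$ are independent, centered and bounded by $2b$. Such a $k\times k$ matrix has norm at most $Cb\sqrt k$ with probability at least $1-2\mathrm e^{-k}$ [Ver18, Theorem 4.4.5]. This norm is at most $1/4$ when $\gamma_0$ is small.

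Each coordinate of $q_G(w)$ is a sum of at most $\Delta$ independent centered terms, each bounded by $4b^2$. By Hoeffding's inequality, its size exceeds $12\gamma b=12b^2\sqrt{\Delta\log\Delta}$ with probability at most $2\Delta^{-9/2}$. There are $N\le\Delta^2$ coordinates.

(2) On $\mathcal E$, each coordinate of $Y_G(w)$ lies within $12\gamma b$ of $J$. This set has length at most $2b(1+24\gamma)$. Each coordinate of $D_G(w)$ lies in $[0,4\Delta b^2]$.

(3) Fix a tournament $H$, and let $A$ be the Jacobian of $q_H$ at $w$. For a direction $u$, put $U=B(H,u)$ and $B=B(H,w)$. The vector $Au$ lists the entries of $UB^\top+BU^\top$ above the diagonal. Hence $\|A\|\le2\|B\|\le1/2$ on the convex set $\{w:\|B(H,w)\|\le1/4\}$. It follows that $Y_H$ is injective on this set.

The coordinate $q_H(w)_e$ does not involve $w_e$, so $\mathrm{tr}\,A=0$. For $w\in J^S$, each row of $A$ has at most $2\Delta$ nonzero entries, each of size at most $2b$. Using $|\mathrm{tr}\,A^j|\le\|A\|_F^2\|A\|^{j-2}$ for $j\ge2$, we obtain

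$$|\log\det(I-A)|\le\sum_{j\ge2}\frac{|\mathrm{tr}\,A^j|}{j}\le\|A\|_F^2\le8N\Delta b^2\le\gamma N .$$

The tournament $H$ has probability $2^{-N}$, and $w$ has density $(2b)^{-N}$. By change of variables, the law of $(G,Y_G(w))$ restricted to $\mathcal E_0$ has density at most $\bar p$. Appending a discrete coordinate cannot increase the density.

(4) On $\mathcal E_0$ we have $\tilde\Theta\succeq\Theta\succeq\frac9{16}I$ and $\|\tilde\Theta-\Theta\|_F\le\varepsilon\sqrt k$. Apply Lemma B.1. ∎

*Proof of Theorem 2.3.* We may assume $m\ge1$. Take $\varepsilon=1/(4\sqrt{mk})$. An estimator applied to surrogate samples is a randomized function of $Z$. Let $\pi(H\mid z)$ be the probability that it outputs $H$ when $Z=z$. The probability that it succeeds and that $\mathcal E$ holds is at most

$$\int_{\mathcal Z}\sum_H\pi(H\mid z)\,\bar p\,dz=\bar p\,|\mathcal Z| .$$

Since $\mathrm e^{25\gamma}\le2^{40\gamma}$ and $N=k\Delta/2$, Lemma B.2 gives, for every $\varepsilon>0$,

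$$\bar p\,|\mathcal Z|\le\left[2^{-(1-40\gamma)\Delta/2}\left(2+4\Delta b^2/\varepsilon\right)\right]^k. \tag{11}$$

With our choice of $\varepsilon$ and the assumed bound on $m$,

$$4\Delta b^2/\varepsilon=16\Delta b^2\sqrt{mk}\le0.23\cdot2^{(1-40\gamma)\Delta/2}.$$

For $\Delta\ge12$ and $\gamma\le1/80$, the bracket in (11) is then at most $1/2$. By Lemma B.2(4), the estimator applied to the real samples succeeds with probability at most $2^{-k}+1/4+\mathbb P(\mathcal E^c)$. This is at most $1/2$ when $\Delta_0$ is large enough. ∎

### B.3 Proof of Corollary 2.4

The upper bound is Theorem 2.1 with $\zeta=\delta/n$.

Suppose an estimator has error probability at most $\delta<1/8$ for every $G\in\mathcal G(n,\Delta)$. The same bound then holds for both random ensembles above. Theorem 2.2 gives $1+mb^4\ge cn/\delta$. For small enough $\delta$, this implies $mb^4\ge cn/(2\delta)$.

Under Assumption 1.2 we have $40\gamma\Delta\le\frac15\sqrt{\Delta\log\Delta}$, and $\gamma\le\gamma_0$ once $\Delta$ is large. So for $\Delta$ above an absolute constant, Theorem 2.3 gives $mb^4\ge c\,2^{\Delta-\sqrt{\Delta\log\Delta}}$. For the remaining values of $\Delta$, this inequality follows from the first bound after adjusting $c$. Averaging the two bounds finishes the proof. ∎

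## C Proof of Theorem 2.5

Part 1 follows from Theorem 2.1 with $\zeta=1/n^2$.

For part 2, fix $\alpha\in(0,1)$ and keep the notation of Section B.2. Set

$$\varepsilon=b^2\,2^{-\alpha\Delta/2}/\Delta,\qquad\eta=22\varepsilon/b^2=22\cdot2^{-\alpha\Delta/2}/\Delta .$$

Under Assumption 1.2, the event $\mathcal E_0$ always holds and $\gamma\to0$. Moreover $\varepsilon\sqrt{mk}\to0$. By Lemma B.2(4), it suffices to consider estimators that are randomized functions of $Z$.

**The posterior has no heavy atom.** Let $p(z)$ be the density of $Z$. Call $z$ **typical** if $z\in\mathcal Z$ and $p(z)\ge1/(\Delta|\mathcal Z|)$. Then $Z$ is typical with probability at least $1-\mathbb P(\mathcal E^c)-1/\Delta=1-o(1)$. By Lemma B.2(3) and (11), every typical $z$ and every tournament $H$ satisfy

$$\mathbb P(G=H\mid Z=z)\le\Delta\,\bar p\,|\mathcal Z|\le2^{-(1-\alpha)N+o(N)}. \tag{12}$$

**Few confusable tournaments are close to the truth.** Fix $\theta\in(0,1/2)$. Call $H$ **close** if it differs from $G$ on at most $(1/2-\theta)N$ edges. Choose $s\in(0,1)$ such that

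$$1+s>2^\alpha\qquad\text{and}\qquad\beta:=\frac{1+s}{2s^{1/2-\theta}}<1 .$$

Every $s$ close enough to $1$ works, because $\log\beta$ vanishes at $s=1$ and has derivative $\theta>0$ there.

Apply Lemma A.3 conditionally on $G$, and then Lemma A.2(2). The expected number of close $\varepsilon$-confusable tournaments is at most

$$s^{-(1/2-\theta)N}\sum_{F}s^{|F|}\eta^{\tau(F)}\le s^{-(1/2-\theta)N}\sum_{W\subseteq[k]}\left(k(1+s)^{\Delta/2}\eta\right)^{|W|}.$$

Since $1+s>2^\alpha$, the quantity $k(1+s)^{\Delta/2}\eta$ is at least one. Each of the $2^k$ terms is therefore at most the term with $|W|=k$. The expected number is at most

$$s^{-(1/2-\theta)N}(1+s)^N\,2^{-\alpha N+o(N)}=\beta^N\,2^{(1-\alpha)N+o(N)}. \tag{13}$$

**A posterior sample is far from the truth.** Draw $(G',w')$ from the conditional law of $(G,w)$ given $Z$, conditionally independently of $(G,w)$. Almost surely the two pairs have the same summary. In particular, $Y_{G'}(w')=Y_G(w)$, so $w'=\Psi_{G'}(w)$ by Lemma A.1(2). The rounded diagonals also agree, so $G'$ is $\varepsilon$-confusable. Combining (12) and (13),

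$$\mathbb P(G'\text{ is close})\le o(1)+\beta^N2^{o(N)}=o(1).$$

**Conclusion.** Encode the direction of an edge $e$ by $\sigma_e(G)\in\{-1,1\}$, and let $\mu_e=\mathbb E[\sigma_e(G)\mid Z]$. By conditional independence,

$$\frac1N\sum_e\mathbb E\,\mu_e^2=\mathbb E\left[\frac1N\sum_e\sigma_e(G)\sigma_e(G')\right]\le2\theta+o(1).$$

Since $\theta$ is arbitrary, the left side tends to zero. Let $\hat G$ be any tournament computed from $Z$ and independent randomness. By the Cauchy–Schwarz inequality,

$$\left|\frac1N\sum_e\mathbb E\big[\sigma_e(\hat G)\sigma_e(G)\big]\right|\le\frac1N\sum_e\mathbb E|\mu_e|\le\left(\frac1N\sum_e\mathbb E\,\mu_e^2\right)^{1/2}\longrightarrow0 .$$

The expected fraction of correctly oriented edges therefore tends to $1/2$. ∎
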